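# Online kernel learning with a sublogarithmic price of confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Nyström method draws $M$ random support vectors once and never revises them, so a bad draw cannot be repaired by more training data. Existing analyses spend at least order $\log(1/\delta)$ support vectors to push the probability of a bad draw below $\delta$. We ask what confidence really costs. For every analytic kernel and every bounded density on a $d$-dimensional cube, we show that the probability of missing a fixed accuracy is at most $\exp(-cM^{d/(d-1)})$. For Gaussian and inverse multiquadric kernels we prove a matching lower bound, and we determine the sample complexity up to constants, jointly in accuracy and confidence. In particular, $\Theta(\log^{1-1/d}T)$ random support vectors are necessary and sufficient for the $O(\log T/T)$ guarantee of Lin et al. to hold with probability $1-T^{-3}$. The failure probability is small enough that independence can be dropped: the first $M$ instances of a slightly perturbed adversarial stream also work.

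**Keywords:** Online learning; Nyström method; Sample complexity; Large deviations

## 1. Introduction

The Nyström method restricts a kernel machine to the span of $M$ randomly sampled support vectors. Lin, Zhang, Jin, Weng and Zhang [1] combined it with online gradient descent. Under coherence and eigenvalue conditions, their theorem gives an $O(\log T/T)$ rate on $T$ examples with $M=O(\log^2T)$, and they ask whether $O(\log T)$ is enough. They also note that the first $M$ instances can serve as support vectors, provided the stream is i.i.d.

The $\log^2T$ terms in their condition come from a sampling theorem that holds with probability $1-2T^{-3}$. This suggests a more basic question. *How unlikely is a bad set of support vectors?* The bounds we know of decay at best like $e^{-cM}$. This rate looks unbeatable, because all $M$ points fall in one corner of the domain with probability $e^{-cM}$.

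In this work we show that the truth is different for analytic kernels, including the Gaussian kernel used in the experiments of [1]. Crowding into a corner is not enough to cause failure. All the support vectors must lie on the zero set of one function of controlled complexity, and this has probability at most $\exp(-cM^{d/(d-1)})$. The price of confidence is therefore $\log^{1-1/d}(1/\delta)$, which is below the $\log T$ asked for in [1]. We prove that this order is exact, find its exact dependence on the accuracy, and use it to remove the i.i.d. requirement.

Section 2 reviews earlier work. Section 3 gives the algorithm and the theorems, whose proofs are in the appendices. Section 4 compares the resulting rates, and Section 5 concludes.

## 2. Related work

### 2.1. Nyström method

*Matrix concentration:* Bounds based on coherence [2], degrees of freedom [3] or leverage scores [4] require a number of samples equal to an effective dimension times a logarithm containing $1/\delta$. The same holds for the general bounds on recovery from i.i.d. function values surveyed in [5]. Dommel and Pichler [6] bound the relevant dimension polylogarithmically for the Gaussian kernel on a cube. These arguments need the sample to represent the distribution, so they cannot give failure probabilities below $e^{-O(M)}$.

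*Gram determinants:* The product of successive squared projection errors is a Gram determinant. Sun, Gomez and Schmidhuber [7] used this to bound the size of online dictionaries. We use the same identity, with negative moments.

### 2.2. Interpolation with analytic kernels

*Fill distance:* On a cube, points with fill distance $1/n$ give error $e^{-cn}$ for inverse multiquadrics and $e^{-cn\log n}$ for Gaussians [8,9]. Belkin [10] brought estimates of this type to kernel learning. Random points reach this fill distance after $O(n^d\log(n/\delta))$ draws, which is the best earlier bound we know for our problem.

*Arbitrary nodes:* In one dimension, Yarotsky [11] showed that Gaussian interpolation converges on arbitrary distinct nodes; see also [12]. For $d\ge2$ this is false, since the nodes may lie on a hyperplane. We determine the volume of the exceptional configurations.

*Tools:* Lemma 2 below is a Remez-type inequality of a known kind [13]. Lemma 3 is in the spirit of the determinant method of Bombieri and Pila [14]. The Gaussian lower bound uses Hörmander's $L^2$ estimate with singular weights [15], as introduced by Bombieri. Lemma 6 was suggested by the transience of abelian covers of rank at least three [16].

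## 3. Online Nyström learning at high confidence

### 3.1. Background and notation

Let $\mathcal X=[-1,1]^d$ with $d\ge2$. Let $\kappa$ be a kernel with $\kappa(x,x)\le1$, and let $\mathcal H$ be its RKHS, with norm $\|\cdot\|$. We write $\|f\|_\infty=\max_{\mathcal X}|f|$. Instances have a density $p$ on $\mathcal X$ that is bounded above. In lower bounds we also assume that $p$ is bounded away from zero. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, $\kappa$ and these bounds, and may change from line to line.

We call $\kappa$ *analytic* if there is $\rho>0$ such that every $f\in\mathcal H$ extends holomorphically to $\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal X)<\rho\}$ with $|f(z)|\le C\|f\|$. By Cauchy–Schwarz in the Fourier domain, this holds for every shift-invariant kernel whose spectral measure has an exponential moment. Our main examples are the Gaussian and the inverse multiquadric (IMQ),
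$$e^{-|x-x'|^2/(2\sigma^2)}\qquad\text{and}\qquad(1+|x-x'|^2/\sigma^2)^{-\nu},\quad\nu>0 .$$
For the Gaussian, $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2/\sigma^2}$ on all of $\mathbb C^d$. A Gaussian kernel composed with a real-analytic map is also analytic, so in the general upper bound $d$ may be a latent dimension.

As in [1], labels are $\pm1$, and the loss $\ell(y,z)$ is convex and $\beta$-smooth in $z$ with $|\ell'|\le G$. Put
$$\bar\ell(f)=\mathrm E\,\ell(y,f(x)),\qquad \mathcal L(f)=\tfrac\lambda2\|f\|^2+\bar\ell(f),\qquad \mathcal L_t(f)=\tfrac\lambda2\|f\|^2+\ell(y_t,f(x_t)).$$
The comparator $f_*$ of [1] is a minimizer of $\bar\ell$ over $\mathcal H$. It is assumed to exist wherever it appears.

### 3.2. The failure probability of the Nyström method

Let $V=\{\hat x_1,\dots,\hat x_M\}$ be the support vectors. Let $P$ be the projection onto $\mathcal H_V=\operatorname{span}\{\kappa(\hat x_i,\cdot)\}$, and let $P_\perp=I-P$. Define the projection error and its maximum by
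$$e_V(x)=\|P_\perp\kappa(x,\cdot)\|=\max\{|f(x)|:\|f\|\le1,\ f|_V=0\},\qquad\Delta_V=\max_{x\in\mathcal X}e_V(x).\tag{1}$$
Thus $\Delta_V^2$ is the largest entrywise error of the Nyström approximation of $\kappa$. For an accuracy $\varepsilon$, put
$$L=\log\frac1\varepsilon,\qquad\omega=\begin{cases}\log L&\text{for the Gaussian kernel,}\\1&\text{otherwise,}\end{cases}\qquad n=\frac L\omega .$$

**Theorem 1.** *Let $\kappa$ be analytic and let $V$ consist of $M$ i.i.d. instances. There is a constant $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$.*

*(a) If $M\ge Cn^d$, then*
$$\Pr(\Delta_V>\varepsilon)\le\exp\big(-c\,\omega\,(M/n)^{d/(d-1)}\big).$$

*(b) Let $\kappa$ be Gaussian or IMQ. If $M\le cn^d$, then $\Delta_V>\varepsilon$ for every $V$. For all $M$,*
$$\Pr(\Delta_V>\varepsilon)\ge\exp\big(-C\,\omega\,(M/n)^{d/(d-1)}\big).$$

*Hence, for these two kernels and every $\delta\in(0,1)$, the least $M$ with $\Pr(\Delta_V>\varepsilon)\le\delta$ is*
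$$\Theta\left(n^d+n\Big(\frac{\log(1/\delta)}{\omega}\Big)^{1-1/d}\right).\tag{2}$$

The exponent has a geometric meaning. At resolution $e^{-N}$, analytic functions on a hypersurface have about $N^{d-1}$ degrees of freedom. So $M$ well-spread points within distance $\exp(-CM^{1/(d-1)})$ of a suitable hypersurface behave as if they lay on it. All $M$ points fall that close with probability $\exp(-\Theta(M^{d/(d-1)}))$.

For the IMQ kernel a hyperplane is suitable. For the Gaussian kernel, the same construction on a hyperplane loses a factor $\log M$ in the exponent. We use the zero set of a theta function instead.

Some assumption like analyticity is needed. If a nonzero $f\in\mathcal H$ vanishes on a set of probability $\theta>0$, then (1) gives $\Pr(\Delta_V>\varepsilon)\ge\theta^M$ for small $\varepsilon$. For Laplace and Matérn kernels, the usual $\log(1/\delta)$ is therefore unavoidable.

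### 3.3. Online regularized kernel learning

We analyze the algorithm of [1], with the first $M$ instances as support vectors and step size $1/(\lambda t)$.

**Algorithm 1.** Online Nyström kernel learning.

1. Store the first $M$ instances as $V$, and set $f_1=0$.
2. For each subsequent example $(x_t,y_t)$, $t=1,\dots,T$, set
$$f_{t+1}=\Big(1-\frac1t\Big)f_t-\frac{\ell'(y_t,f_t(x_t))}{\lambda t}\,P\kappa(x_t,\cdot).$$
3. Output $\hat f_T=\frac1T\sum_{t=1}^Tf_t$.

**Theorem 2.** *Let the stream be i.i.d.*

*(a) Let $\kappa$ be analytic. There is a constant $C'$, depending also on $\lambda/\beta$, such that if $M\ge C'\log^{1-1/d}(2/\delta)$, then with probability at least $1-\delta$,*
$$\mathcal L(\hat f_T)-\mathcal L(f_*)\le\frac{4G^2\log(2eT/\delta)}{\lambda T}.$$

*(b) Let $\kappa$ be Gaussian or IMQ, and let $\ell$ be the logistic loss. There are $\lambda_0>0$ and a fixed conditional distribution of labels, for which $f_*$ exists, with the following property. For every $\lambda\le\lambda_0$ and every $M$, with probability at least $\exp(-CM^{d/(d-1)})$,*
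$$\mathcal L(f)\ge\mathcal L(f_*)+\lambda\qquad\text{for all }f\in\mathcal H_V .$$

At confidence $1-T^{-3}$, the right number of support vectors is thus $\Theta(\log^{1-1/d}T)$. Part (b) applies to every learner whose output lies in $\mathcal H_V$.

A failure probability below $e^{-CM}$ for every $C$ survives a change of measure. This lets us drop independence.

**Theorem 3.** *Let $\kappa$ be analytic, $\varepsilon\le\varepsilon_0$ and $\Gamma\ge1$. Suppose only that the joint density of the first $M$ instances is at most $\Gamma^M$ times the uniform density on $\mathcal X^M$. Put*
$$M_*=n^d\Big(1+\frac{\log\Gamma}{\omega}\Big)^{d-1}.$$
*If $M\ge CM_*$, then $\Delta_V\le\varepsilon$ with probability at least $1-e^{-M}$. On this event, for every continuation of the stream in $\mathcal X\times\{\pm1\}$,*
$$\sum_{t=1}^T\mathcal L_t(f_t)-\min_{f\in\mathcal H}\sum_{t=1}^T\mathcal L_t(f)\le\frac{G^2}{\lambda}\Big(2+2\log T+\frac{T\varepsilon^2}2\Big).$$
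*Conversely, if $\kappa$ is Gaussian or IMQ and $M\le cM_*$, some law satisfying the density condition has $\Delta_V>\varepsilon$ almost surely.*

## 4. Comparison of rates

Table 1 specializes the results to the Gaussian kernel. In (2), confidence is added to the dimension term instead of multiplying it, and it is free down to $\delta=\exp(-\omega n^d)$.

**Table 1.** Support vectors needed for $\Delta_V\le\varepsilon$ with probability $1-\delta$.

| Regime | From fill distance [8,9] | Theorem 1 |
|---|---|---|
| General | $O(n^d\log(n/\delta))$ | Eq. (2) |
| Fixed small $\varepsilon$, $\delta=T^{-3}$ | $O(\log T)$ | $\Theta(\log^{1-1/d}T)$ |
| $\varepsilon=T^{-1/2}$, $\delta=T^{-3}$ | $O\big((\frac{\log T}{\log\log T})^d\log T\big)$ | $\Theta\big((\frac{\log T}{\log\log T})^d\big)$ |

To illustrate Theorem 3, let an adaptive adversary choose each of the first $M$ instances in $[-\frac12,\frac12]^d$. Perturb each one by uniform noise on $[-1/T,1/T]^d$, so that $\Gamma=T^d$. The support vectors may then occupy a cube of side $2/T$, and fill-distance bounds give nothing. Nevertheless, $O((\log T/\log\log T)^{2d-1})$ of them give $O(\log T)$ regret against the whole Gaussian RKHS.

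We report no experiments. All statements assume exact arithmetic.

## 5. Conclusion

For analytic kernels, a bad draw of support vectors is superexponentially rare, and for Gaussian and IMQ kernels we have found the exact order of its log-probability. This gives the sample complexity of online Nyström learning for these kernels and removes the need for an i.i.d. stream. Our hypotheses, analyticity and a density, replace the coherence and eigenvalue conditions of [1] and are not implied by them.

Two questions remain. Our constants depend on $d$, and we have not tracked this dependence. Also, clustered support vectors give ill-conditioned kernel matrices, so the price of confidence at a fixed numerical precision may be different.

## Appendix A. Proof of Theorem 1(a)

Call $f\in\mathcal H$ a *witness* if $\|f\|\le1$ and $\|f\|_\infty\ge\varepsilon$. By (1), $\Delta_V>\varepsilon$ implies that a witness vanishes on $V$. We show that this forces the Gram determinant of $V$ to be tiny, and that a tiny determinant is unlikely while a witness survives. Throughout, $L$ exceeds a large constant.

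**Lemma 1.** *Let $D\subset\mathbb C$ be a bounded convex domain and let $E\subset D$ be compact, with $0\in E$. There is $A=A(D,E)$ with the following property. If $s\ge1$ and $\varphi$ is holomorphic on $D$ with $|\varphi|\le e^s$ and $|\varphi(0)|\ge e^{-s}$, then $\varphi=qu$. Here $q$ is a monic polynomial of degree at most $As$, and $u$ is holomorphic on $D$ with $|\log|u||\le As$ on $E$.*

**Proof.** Take a convex domain $D'$ with $E\subset D'\Subset D$. By Jensen's formula, after a Riemann map fixing $0$, $\varphi$ has $O(s)$ zeros in $\overline{D'}$. Let $q$ be the monic polynomial with these zeros. The maximum principle on a fixed curve surrounding $\overline{D'}$ gives $|u|\le e^{A's}$ on $D'$. Also $|u(0)|\ge e^{-A's}$. Apply Harnack's inequality to the nonnegative harmonic function $A's-\log|u|$ on $D'$. ∎

Put $R=L^{1/4}$ for the Gaussian kernel and $R=\rho/2$ otherwise. Suppose that $\|f\|\le1$, $a\in\mathcal X$, $|f(a)|\ge e^{-CL}$ and $\theta\in\mathbb R^d$. Suppose also that either $a+\theta\in\mathcal X$ and $E=[0,1]$, or $|\theta|=1$ and $E=\{|\zeta|\le R\}$. Then
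$$f(a+\zeta\theta)=q(\zeta)u(\zeta),\qquad q\text{ monic},\quad\deg q\le Cn,\quad|\log|u||\le CL\text{ on }E.\tag{A.1}$$

For $\omega=1$ this is Lemma 1. For the Gaussian, $\varphi(\zeta)=f(a+\zeta\theta)$ satisfies $|\varphi(\zeta)|\le e^{C|\zeta|^2}$. Apply Lemma 1 to $\varphi(R\zeta)$, with $D=\{|\zeta|<3\}$ and the closed unit disc as the compact set. Jensen's formula on $|\zeta|=\sqrt L$ shows that $\varphi$ has at most $CL/\log L=Cn$ zeros in $|\zeta|<3R$, which bounds the degree. Undoing the scaling and making $q$ monic changes $u$ by a factor of at most $R^{Cn}\le e^{CL}$. This proves (A.1).

**Lemma 2.** *There is an integer $k\in[n,Cn]$ such that every witness satisfies $\int_{\mathcal X}|f|^{-1/(2k)}\le e^{C\omega}$.*

**Proof.** Let $k\ge n$ bound the degree in (A.1), and choose $a$ with $|f(a)|\ge\varepsilon$. For every $\zeta\in\mathbb C$ we have $\int_0^1|t-\zeta|^{-1/2}dt\le3$. Hölder's inequality therefore gives $\int_0^1|q|^{-1/(2k)}\le3$. Hence
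$$\int_0^1|f(a+t\theta)|^{-1/(2k)}dt\le3e^{CL/k}\le e^{C\omega}\qquad\text{whenever }a+\theta\in\mathcal X .$$
Integrate in polar coordinates about $a$. ∎

The next lemma says that the zero set of a witness behaves like an algebraic hypersurface of degree $O(n)$.

**Lemma 3.** *For every witness $f$ and integer $N\ge n$, there is a closed subspace $\mathcal H'\subset\mathcal H$ of codimension at most $CnN^{d-1}$ such that*
$$|g(x)|\le e^{CL-c\omega N}\|g\|\qquad\text{for all }g\in\mathcal H'\text{ and all }x\in\mathcal X\text{ with }f(x)=0 .$$

**Proof.** Divide $\mathcal X$ into a constant number of congruent cubes of diameter $r$, where $r/R\le\min(\frac12,e^{-c\omega})$. For the Gaussian kernel, one cube suffices. By Lemma 2, each cube contains a point $a$ with $|f(a)|\ge e^{-CL}$. Let the integer $k'\le Cn$ bound the degree in (A.1) for these points and all unit directions.

Let $\mathcal H'$ consist of those $g$ for which the Taylor series of $g/f$ at each chosen point has no terms of total degree $N+1,\dots,N+k'$. This imposes at most $Ck'(N+k')^{d-1}\le CnN^{d-1}$ continuous linear conditions.

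Let $g\in\mathcal H'$ and $f(x)=0$. Write $x=a+\zeta_0\theta$ with $|\theta|=1$ and $|\zeta_0|\le r$, and restrict all functions to this line. Then $g/f=Q+O(\zeta^{N+k'+1})$ for a polynomial $Q$ of degree at most $N$. Multiplying by $q$ gives
$$g/u=qQ+O(\zeta^{N+k'+1}),\qquad\deg(qQ)\le N+k'.$$
So $qQ$ is the Taylor polynomial of $g/u$ of order $N+k'$. Since $q(\zeta_0)=0$, the value $g(x)/u(\zeta_0)$ equals the Taylor remainder. Cauchy's estimate bounds this by $2(r/R)^N\max_{|\zeta|=R}|g/u|$. On $|\zeta|\le R$, the quantities $|u|$, $1/|u|$ and $|g|/\|g\|$ are all at most $e^{CL}$, and the claim follows. ∎

**Proof of Theorem 1(a).** Let $V_i$ consist of the first $i$ support vectors, let $e_i=e_{V_{i-1}}(\hat x_i)$, and let $K$ be the kernel matrix of $V$. Gram–Schmidt gives $\det K=\prod_ie_i^2$.

If $\Delta_{V_{i-1}}>\varepsilon$, some witness $f$ vanishes on $V_{i-1}$, and $e_{V_{i-1}}\ge|f|$ by (1). Lemma 2 and the bound on $p$ give
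$$\mathrm E\big[e_i^{-1/(2k)}\mathbf 1\{\Delta_{V_{i-1}}>\varepsilon\}\,\big|\,V_{i-1}\big]\le e^{C\omega}.$$
Since $\Delta_{V_i}$ is nonincreasing in $i$, successive conditioning yields
$$\mathrm E\big[(\det K)^{-1/(4k)}\mathbf 1\{\Delta_V>\varepsilon\}\big]\le e^{C\omega M}.\tag{A.2}$$

Now take $N=\lfloor c_1(M/n)^{1/(d-1)}\rfloor$, with $c_1$ so small that the codimension in Lemma 3 is at most $M/2$. The hypothesis $M\ge Cn^d$ makes $N/n$ larger than any prescribed constant.

Suppose that $\Delta_V>\varepsilon$, and apply Lemma 3 to a witness vanishing on $V$. The evaluation map $S:\mathcal H\to\mathbb R^M$ satisfies $SS^*=K$. Its norm is at most $\sqrt M$, and its norm on $\mathcal H'$ is at most $\sqrt Me^{CL-c\omega N}$. By the min–max principle, at least $M/2$ of its singular values obey the second bound. Since $L=\omega n$ and $M\le CN^d$,
$$\det K\le\big(Me^{CL-c\omega N}\big)^M\le e^{-c\omega NM/2}.$$
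Combining this with (A.2) and $k\le Cn$, we obtain
$$\Pr(\Delta_V>\varepsilon)\le\exp(C\omega M-c\omega MN/n)\le\exp(-c\omega MN/(2n)).$$
Finally, $MN/n\ge c(M/n)^{d/(d-1)}$. ∎

## Appendix B. Proof of Theorem 1(b)

Let $w(x)=e^{-|x|^2/(2\sigma^2)}$ and let $J\ge3$ be an integer. For the Gaussian kernel put $\mathsf s(t)=t$ and $\tau=\log J$. For the IMQ kernel put $\mathsf s(t)=\sin t$ and $\tau=1$. We first need a hypersurface on which interpolation is cheap.

**Lemma 4.** *For each $J$ there is a smooth real function $F$ with*
$$\|\nabla F\|_\infty\le C,\qquad\|F\|_\infty\ge e^{-C\tau},\qquad\|wF^J\|\le e^{C\tau J}.$$
*For each integer $h\ge1$ there are $h^{d-1}$ zeros $v\in[-\frac12,\frac12]^d$ of $F$, called nodes, and smooth real functions $\Lambda_v$ such that:*

1. *$\Lambda_v(v')=\mathbf 1\{v=v'\}$ at the nodes, and $\|\nabla\Lambda_v\|_\infty\le e^{C\tau h}$;*
2. *if $g$ is a product of at most $2J$ factors of the form $\Lambda_v$ or $\mathsf s(x_j-t)$ with $|t|\le1$, then $\|wg\|\le e^{C\tau hJ}$.*

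The Gaussian case is proved in Appendix C. Both cases use the inequality
$$\prod_{1\le i\le h,\ i\ne i_0}\frac{|i-i_0|}h\ge\frac{(h-1)!}{(2h)^{h-1}}\ge(2e)^{-(h-1)}\qquad(1\le i_0\le h).\tag{B.1}$$

**Proof for the IMQ kernel.** The kernel is a Gamma mixture of Gaussians, so its spectral density is a constant multiple of $\int_0^\infty t^{\nu-1-d/2}e^{-t-\sigma^2|\xi|^2/(4t)}dt$. Restricting to $t\in[1+|\xi|,2+|\xi|]$ shows that the density is at least $ce^{-C|\xi|}$. The Fourier formula for the RKHS norm then gives $\|we^{i\xi\cdot x}\|\le Ce^{C|\xi|}$ in the complexification of $\mathcal H$.

Take $F=\sin x_d$ and the nodes $v=(i_1,\dots,i_{d-1},0)/(2h)$ with $1\le i_j\le h$. Put
$$\Lambda_v(x)=\prod_{j<d}\ \prod_{1\le i\le h,\ i\ne i_j}\frac{\sin(x_j-i/(2h))}{\sin((i_j-i)/(2h))}.$$
By (B.1), this is a trigonometric polynomial of degree at most $dh$ whose coefficients have absolute sum at most $e^{Ch}$. Under multiplication, degrees add and coefficient sums are submultiplicative. All the claims follow. ∎

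We now place a small cluster of support vectors at each node.

**Lemma 5.** *For an integer $m\ge1$, put $k=20dm+1$, $J=12dk$ and $f_0=wF^J$. Then*
$$e^{-C\tau m}\le\|f_0\|_\infty\le\|f_0\|\le e^{C\tau m}.$$
*For $M\ge m^d$,*
$$\Pr\big(\|Pf_0\|\le\tfrac12\|f_0\|_\infty\big)\ge\exp\big(-C\tau(M/m)^{d/(d-1)}\big).$$

**Proof.** The first claim follows from Lemma 4. Put $h=\lceil(2M/m^d)^{1/(d-1)}\rceil$ and $r=e^{-A\tau h}$, where $A$ is a large constant. The *cluster* of a node $v$ is $v+[0,r]^d$. For large $A$ we have $r\le1/384$, and on the cluster of $v'$,
$$|F|\le\sqrt r,\qquad\Lambda_{v'}\ge\tfrac12,\qquad|\Lambda_v|\le\sqrt r\quad(v\ne v').\tag{B.2}$$
In particular, the clusters are disjoint. Each contains the $m^d$ disjoint *cells*
$$v+\frac r{2m}\big(2\alpha+[0,1]^d\big),\qquad\alpha\in\{0,\dots,m-1\}^d .$$
There are at least $2M$ cells in all, so at each draw at least half of them are empty. The support vectors therefore fall in distinct cells with probability at least $(cr^d)^M\ge e^{-C\tau hM}$. This is the claimed bound, and we assume this event from now on.

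Let $\mathsf T_k$ be the Chebyshev polynomial and $\psi(t)=(\mathsf T_k(t)/(kt))^2$. Since $k$ is odd, $\psi$ is a polynomial of degree $2k-2$ with $\psi(0)=1$. Its coefficients have absolute sum at most $9^k$, and $0\le\psi(t)\le\min(1,(kt)^{-2})$ on $[-1,1]$.

For $a\in V$, let $v(a)$ be the node of its cluster. Define
$$g_a(x)=\Lambda_{v(a)}(x)^J\prod_{j=1}^d\psi\Big(\frac{\mathsf s(x_j-a_j)}r\Big),\qquad B_{a',a}=\frac{g_a(a')}{\Lambda_{v(a')}(a')^J}\quad(a,a'\in V).$$
The matrix $B$ has unit diagonal. We show that it is diagonally dominant.

If $a,a'$ lie in cells $\alpha,\alpha'$ of one cluster, the $j$-th argument of $\psi$ has modulus between $|\alpha_j-\alpha_j'|/(4m)$ and $1$. In each row, these off-diagonal entries sum to at most
$$\Big(1+2\sum_{i\ge1}\frac{16m^2}{k^2i^2}\Big)^d-1\le\frac14 .$$
If $a,a'$ lie in different clusters, (B.2) gives
$$|B_{a',a}|\le(2\sqrt r)^J(6/r)^{2dk}=(384r^2)^{2dk}\le r^{2k}.\tag{B.3}$$
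Since $M\le m^dh^{d-1}\le r^{-k}$, these entries contribute at most $r^k\le\frac14$ to a row. Hence $\|B^{-1}\|_{\infty\to\infty}\le2$.

By (B.2), $|F(a)/\Lambda_{v(a)}(a)|^J\le(2\sqrt r)^J$ for $a\in V$. So there is a function $g=\sum_ab_awg_a$ that agrees with $f_0$ on $V$ and has $|b_a|\le2(2\sqrt r)^J$. Expanding $\psi$ and using Lemma 4 gives $\|wg_a\|\le(6/r)^{2dk}e^{C\tau hJ}$, with $C$ independent of $A$. By (B.3),
$$\|g\|\le2r^ke^{C\tau hJ}\le\tfrac12\|f_0\|_\infty$$
when $A$ is large enough. Since $Pf_0=Pg$, the lemma follows. ∎

**Proof of Theorem 1(b).** Take $m=\lfloor c_0n\rfloor$ with $c_0$ small, and take $\varepsilon_0$ small enough that $m\ge1$. Then $\tau\le\omega$, and each bound $e^{-C\tau m}$ below exceeds $\varepsilon$.

If $M\ge m^d$, then on the event of Lemma 5,
$$\Delta_V\ge\frac{\|P_\perp f_0\|_\infty}{\|f_0\|}\ge\frac{\|f_0\|_\infty}{2\|f_0\|}\ge e^{-C\tau m}>\varepsilon .$$

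If $M<m^d$, there is a nonzero polynomial $Q$, of degree less than $m$ in each variable, such that $f=w\,Q(\mathsf s(x_1),\dots,\mathsf s(x_d))$ vanishes on $V$. By Lagrange interpolation and (B.1), the coefficients of $Q$ have absolute sum at most $C^m\max_{[-1/2,1/2]^d}|Q|$. Lemma 4 with $h=1$ gives $\|f\|\le e^{C\tau m}\|f\|_\infty$. So $\Delta_V\ge e^{-C\tau m}>\varepsilon$ for every $V$. ∎

## Appendix C. A hypersurface for the Gaussian kernel

We abbreviate plurisubharmonic to psh. An entire function is *real* if it is real on $\mathbb R^d$. The real part of an entire function $g$ means $\frac12(g(z)+\overline{g(\bar z)})$.

The key step is to find a hypersurface near which $\log|z|$ can be continued as a psh function that is bounded above.

**Lemma 6.** *There are $b,\eta>0$ and a real entire function $\Theta$ with $\Theta(0)=0$, $\partial_d\Theta(0)\ne0$ and $|\Theta(z)|\le Ce^{b|z|^2}$, such that the following holds. The open set $U=\{z:|\Theta(z)|<\eta e^{b|z|^2}\}$ carries a psh function $\phi$ that is bounded above and equals $\log|z|$ on $U\cap\{|z|<8\}$.*

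**Proof.** *Step 1: a theta function that vanishes on no complex line.* Put $b=(4d+2)\pi$. Let $\mathcal E$ be the finite-dimensional space of entire functions satisfying
$$\Theta(z+l)=\Theta(z)\,e^{2bz\cdot\bar l+b|l|^2}\qquad\text{for all }l\in(\mathbb Z+i\mathbb Z)^d .$$
These are the sections of the $(4d+2)$-th power of an ample line bundle on the quotient torus. On an abelian variety, the $(j+2)$-th power of an ample bundle generates all $j$-jets [17]. So at every point, $\mathcal E$ realizes every Taylor polynomial of degree at most $4d$. The space $\mathcal E$ is closed under taking real parts, so its real elements $\mathcal E_{\mathbb R}$ span it over $\mathbb C$.

For $a\in\mathbb C^d$ and a unit vector $e\in\mathbb C^d$, map $\Theta\in\mathcal E_{\mathbb R}$ to the first $4d$ Taylor coefficients of $\zeta\mapsto\Theta(a+\zeta e)$. The image spans $\mathbb C^{4d}$ over $\mathbb C$, so this map has real rank at least $4d$. The pairs $(a,e)$ form a manifold of real dimension $4d-1$. Locally in $(a,e)$, the kernels lie in a smooth family of subspaces of codimension $4d$, so their union has measure zero. Hence almost every $\Theta\in\mathcal E_{\mathbb R}$ vanishes identically on no complex line.

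Choose such a $\Theta$ close to a real element with $1$-jet $z_d$ at the origin. It has a real zero $x^0$ with $\partial_d\Theta(x^0)\ne0$. Replacing it by $\Theta(z+x^0)e^{-2bz\cdot x^0}$ moves this zero to the origin. The function $Y=|\Theta|e^{-b|z|^2}$ remains lattice periodic, and is therefore bounded.

*Step 2: boxes.* For each $(a,e)$, some circle $|\zeta|=r\in(\frac12,1)$ contains no zero of $\Theta(a+\zeta e)$. By continuity, periodicity and compactness, there are $\eta>0$ and $r_0\in(0,1]$ such that every $(a,e)$ admits $r\in(\frac12,1)$ with
$$Y(a+\zeta e+z')\ge\eta\qquad\text{for }|\zeta|=r,\ |z'|\le r_0 .$$
This fixes $\eta$ and $U$. For $|a|\ge10$, take $e=a/|a|$ and set
$$D_a=\{a+\zeta e+z':\ |\zeta|<r,\ z'\perp e,\ |z'|<r_0\},$$
where orthogonality is Hermitian. Then $\partial D_a$ meets $U$ only at points with $|z'|=r_0$.

*Step 3: gluing.* Put $\alpha=r_0^2/33$. Define $\gamma(t)=t$ for $t\le3$, and continue it by $\gamma'(t)=e^{-\alpha(t-3)}$ for $t\ge3$. Then $\gamma$ is bounded above. For $|t-t_0|\le1$ we have $|\gamma'(t)/\gamma'(t_0)-1|\le2\alpha|t-t_0|$, and so
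$$\gamma(t)\ge\gamma(t_0)+\gamma'(t_0)\big(t-t_0-\alpha(t-t_0)^2\big).\tag{C.1}$$
Let $\chi(z)=\gamma(\log|z|)$. For $|a|\ge10$, put $t_0=\log|a|$ and $\mu_a=\alpha\gamma'(t_0)/|a|^2$. In the coordinates of $D_a$, define the pluriharmonic function
$$\phi_a(z)=\gamma(t_0)+\gamma'(t_0)\log\big|1+\zeta/|a|\big|+\mu_a .$$
At $a$ we have $\phi_a-\chi=\mu_a$.

Now let $z\in\overline{D_a}$ have $|z'|=r_0$, and put $t=\log|z|$. Then $|t-t_0|\le3/|a|$ and
$$\log\big|1+\zeta/|a|\big|=t-t_0+\tfrac12\log\big(1-r_0^2/|z|^2\big)\le t-t_0-\frac{11\alpha}{|a|^2}.$$
By (C.1), $\phi_a-\chi\le(-11+1+9)\mu_a=-\mu_a$ at this point.

On $U$, let $\phi(z)$ be the supremum of $\chi(z)$ and of all $\phi_a(z)$ with $z\in D_a$. This function is bounded above and equals $\log|z|$ for $|z|<8$.

It remains to check that $\phi$ is psh near each $z_0\in U\setminus\{0\}$. Only a bounded set of centres $a$ is relevant there. So there is a ball in $U$ about $z_0$ on which each relevant $\phi_a-\chi$ oscillates by less than $\mu_a$. If the ball meets $\partial D_a$, then $\phi_a<\chi$ throughout the ball, and $a$ can be omitted. On this ball, $\phi$ is thus the supremum of $\chi$ and a fixed equi-Lipschitz family of pluriharmonic functions. If $|z_0|<20$, then $\chi=\log|z|$ is itself psh near $z_0$. Otherwise $\phi_{z_0}>\chi$ near $z_0$, and $\chi$ can be omitted. In both cases $\phi$ is psh near $z_0$. ∎

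**Lemma 7.** *There is $\varrho_0\in(0,\frac14]$ such that for all $0<\varrho\le\varrho_0$ and integers $h\ge1$ the following holds. There are $h^{d-1}$ real zeros $v$ of $\Theta$ with $|v|\le C\varrho$, and real entire functions $g_v$, such that*
$$g_v(v')=\mathbf 1\{v=v'\},\qquad|g_v(z)|\le\varrho^{-Ch}e^{C|z|^2}.$$

**Proof.** Near $0$, the real zero set of $\Theta$ is a smooth graph over the first $d-1$ coordinates. As nodes, take the points of this graph above the grid $\{\varrho i/h:1\le i\le h\}^{d-1}$.

Fix $s\le\frac14$ so small that $\{|z|\le2s\}\subset U$, that $|\Theta|\le1$ on this ball, and that $\Theta(0,\dots,0,z_d)\ne0$ for $|z_d|=s$. Take $\varrho_0<s/2$ so small that all nodes lie in $|z|<s/2$ and
$$\max(|z_1|,\dots,|z_{d-1}|,|\Theta(z)|)\ge2\varrho_0\qquad\text{on }|z|=s .$$

Fix a node $v$. Put $q(t)=\prod_{i=1}^h(t-\varrho i/h)$ and
$$Q_v(z)=\prod_{j<d}\frac{q(z_j)}{z_j-v_j},\qquad u_0=\log\max\big(|Q_v|,|q(z_1)|,\dots,|q(z_{d-1})|,|\Theta|\big).$$
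Then $u_0$ is psh, $u_0\le0$ on $|z|\le2s$, and $u_0\ge h\log\varrho_0$ on $|z|=s$.

For a large constant $C_1$, the function $u_1=C_1h(\phi-\log(3s/2))$ is less than $u_0$ on $|z|=s$ and greater than $u_0$ on $|z|=2s$. Define $u$ to be $u_0$ on $|z|\le s$, $\max(u_0,u_1)$ on $s\le|z|\le2s$, and $u_1$ on the rest of $U$. Then $u$ is psh on $U$, and $u\le C_2h$ because $\phi$ is bounded above. Set
$$\Psi=\max\big(\log|\Theta|,\ u-C_2h+b|z|^2+\log(\eta/2)\big)\ \text{ on }U,\qquad\Psi=\log|\Theta|\ \text{ off }U .$$
Wherever $Y>\eta/2$ we have $\Psi=\log|\Theta|$, so $\Psi$ is psh on $\mathbb C^d$. It has three further properties:

- $\Psi\le b|z|^2+C$ everywhere.
- $\Psi\le\log|z-v'|+O(1)$ near every other node $v'$, since all the functions defining $u_0$ vanish there.
- $\Psi\ge-Ch\log(1/\varrho)$ on the ball $|z-v|\le\varrho/(2h)$, by (B.1) applied to $Q_v$.

We use Hörmander's theorem [15, Theorem 4.4.2]. If $W$ is psh on $\mathbb C^d$ and $\mathfrak a$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\mathfrak a|^2e^{-W}<\infty$, then $\bar\partial\xi=\mathfrak a$ has a solution with
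$$\int|\xi|^2e^{-W}(1+|z|^2)^{-2}\le\int|\mathfrak a|^2e^{-W}.$$

Take $W=2d\Psi+2d\log|z-v|$ and $\mathfrak a=\bar\partial\vartheta$. Here $\vartheta$ is a smooth cutoff supported in $|z-v|\le\varrho/(2h)$, equal to $1$ on the ball of half that radius, with $|\nabla\vartheta|\le Ch/\varrho$. The right-hand side is then at most $\varrho^{-Ch}$.

The function $g=\vartheta-\xi$ is entire, so $\xi$ is continuous. Since $e^{-W}$ is not integrable near any node, $\xi$ vanishes at every node. Hence $g(v')=\mathbf 1\{v=v'\}$. Since $W\le C|z|^2+C$, we also have $\int|g|^2e^{-C|z|^2}\le\varrho^{-Ch}$. The mean value inequality on unit balls gives the pointwise bound. Let $g_v$ be the real part of $g$. ∎

**Proof of Lemma 4 for the Gaussian kernel.** For real entire $g$, the description of the Gaussian RKHS in [18] gives
$$\|wg\|^2=(\pi\sigma^2)^{-d}\int_{\mathbb C^d}|g(z)|^2e^{-|z|^2/\sigma^2}.$$
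So a bound $|g(z)|\le Ae^{|z|^2/(4\sigma^2)}$ implies $\|wg\|\le CA$.

Put $R=C_3\sqrt J$, and apply Lemma 7 with $\varrho=c_3/R$. Take $F(z)=\Theta(z/R)$, the nodes $Rv$, and $\Lambda_{Rv}(z)=g_v(z/R)$. For small $c_3$ the nodes lie in $[-\frac12,\frac12]^d$. We have
$$|F(z)|\le Ce^{b|z|^2/R^2},\qquad|\Lambda_{Rv}(z)|\le\varrho^{-Ch}e^{C|z|^2/R^2},\qquad|z_j-t|\le2Re^{|z|^2/R^2}.$$
For large $C_3$, the exponential terms of at most $2J$ such factors multiply to at most $e^{|z|^2/(4\sigma^2)}$. Since $\log R$ and $\log(1/\varrho)$ are $O(\tau)$, both norm bounds follow. Cauchy's estimates give the gradient bounds. Finally, $\partial_d\Theta(0)\ne0$ gives $|F(0,\dots,0,1)|\ge c/R\ge e^{-C\tau}$. ∎

## Appendix D. Proofs of Theorems 2 and 3

By induction, $\|f_t\|\le G/\lambda$, so the gradients of $\mathcal L_t$ at $f_t$ have norm at most $2G$. Algorithm 1 is gradient descent in $\mathcal H_V$ on $\lambda$-strongly convex losses with step size $1/(\lambda t)$. The standard regret bound [19] gives
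$$\sum_{t=1}^T\big(\mathcal L_t(f_t)-\mathcal L_t(f)\big)\le\frac{2G^2}\lambda(1+\log T)\qquad\text{for all }f\in\mathcal H_V .\tag{D.1}$$

**Proof of Theorem 2(a).** Apply Theorem 1(a) with $\varepsilon=\min(\varepsilon_0,\sqrt{\lambda/\beta})$. With probability at least $1-\delta/2$, we have $\beta\Delta_V^2\le\lambda$. We then cancel the projection error against the regularizer, following the idea of [1]. Since $\nabla\bar\ell(f_*)=0$ and $\|P_\perp f_*\|_\infty\le\Delta_V\|P_\perp f_*\|$, smoothness gives
$$\mathcal L(Pf_*)-\mathcal L(f_*)\le\tfrac12(\beta\Delta_V^2-\lambda)\|P_\perp f_*\|^2\le0 .$$

The rest is online-to-batch conversion in the manner of [20]. Condition on $V$, and let $f_V$ minimize $\mathcal L$ on $\mathcal H_V$. Put
$$D_t=\mathcal L(f_t)-\mathcal L(f_V)\ge\tfrac\lambda2\|f_t-f_V\|^2,\qquad\xi_t=D_t-\mathcal L_t(f_t)+\mathcal L_t(f_V).$$
Given the past, $\xi_t$ is centred and lies in an interval of length $2G\|f_t-f_V\|$. With $\theta=\lambda/(2G^2)$, Hoeffding's lemma shows that $\exp(\theta\sum_{i\le t}(\xi_i-D_i/2))$ is a supermartingale. So with probability at least $1-\delta/2$,
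$$\sum_t\xi_t\le\frac12\sum_tD_t+\frac{2G^2}\lambda\log\frac2\delta .$$
Together with (D.1), this gives $\sum_tD_t\le4G^2\log(2eT/\delta)/\lambda$. Convexity and $\mathcal L(f_V)\le\mathcal L(Pf_*)\le\mathcal L(f_*)$ finish the proof. ∎

**Proof of Theorem 2(b).** Take $f_0$ from Lemma 5 with $m=1$. It does not depend on $M$. Put $f_*=f_0/\|f_0\|$ and $\Pr(y=1\mid x)=1/(1+e^{-f_*(x)})$. Then $f_*$ is the unique minimizer of $\bar\ell$ in $\mathcal H$.

The set
$$\mathcal S=\{f:\ \|f\|\le\sqrt3,\ \langle f,f_*\rangle\le\sqrt3/2\}$$
is weakly compact and does not contain $f_*$. Since $\bar\ell$ is convex and continuous, there is $\lambda_0>0$ with $\bar\ell\ge\bar\ell(f_*)+2\lambda_0$ on $\mathcal S$.

By Lemma 5, $\|Pf_*\|\le\frac12$ with probability at least $\exp(-CM^{d/(d-1)})$. On this event, let $f\in\mathcal H_V$ and $\lambda\le\lambda_0$. If $\|f\|\le\sqrt3$, then $f\in\mathcal S$, and $\mathcal L(f)-\mathcal L(f_*)\ge2\lambda_0-\lambda/2\ge\lambda$. Otherwise, $\mathcal L(f)-\mathcal L(f_*)\ge\frac\lambda2(3-1)=\lambda$. ∎

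**Proof of Theorem 3.** Let $\pi_M$ be the probability of $\Delta_V>\varepsilon$ under uniform i.i.d. sampling. Under the given law, this event has probability at most $\Gamma^M\pi_M$. For $M\ge CM_*$, Theorem 1(a) gives
$$\Gamma^M\pi_M\le\exp\Big(M\big[\log\Gamma-c\,\omega(M/n^d)^{1/(d-1)}\big]\Big)\le e^{-M}.$$
If $\Delta_V\le\varepsilon$, then for every $f\in\mathcal H$ and every example,
$$\mathcal L_t(Pf)-\mathcal L_t(f)\le G\varepsilon\|P_\perp f\|-\tfrac\lambda2\|P_\perp f\|^2\le\frac{G^2\varepsilon^2}{2\lambda}.$$
Summing over $t$ and adding (D.1) proves the regret bound.

For the converse, let $M\le cM_*$ with $c$ small. Theorem 1(b) gives $\pi_M=1$ if $\log\Gamma\le\omega$, and $\pi_M\ge\Gamma^{-M}$ otherwise. The uniform law conditioned on $\Delta_V>\varepsilon$ therefore satisfies the density condition. ∎
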